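# Identifying stochastic clocks without a reference clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic clock model describes a clock in terms of a reference time $t$, but a network with no access to $t$ can only compare its clocks with one another. We ask whether such comparisons determine the probability law of each clock. The classical answer, the *three-cornered hat*, treats clock errors as additive and needs three clocks. We show that the exact, nonlinear translation between clocks carries more information. Throughout, the clocks are independent, stationary and jointly ergodic, the record is infinitely long, and the unit of time is fixed by convention.

Two clocks suffice in two nonparametric models. If the logarithms of the skews are Gaussian, with nonincreasing covariances that decay at least polynomially, then Poisson-scheduled one-way time-stamps with unknown i.i.d. delays determine both covariance functions. If the intervals between ticks are i.i.d., with densities and finite variances, then the mere *order* in which the two clocks tick determines both interval laws. In the second model the record length needed can be exponential in the precision of the clocks. For arbitrary continuous skews bounded away from zero and infinity, two clocks do not suffice, but three determine all three laws.

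## I. Introduction

The nodes of a sensor network rely on their clocks to schedule transmissions, fuse measurements and close control loops. Since oscillators drift at random, accurate synchronization protocols are built on stochastic clock models. The model tells the protocol how far to trust each clock and how quickly to forget old measurements.

Such a model describes a clock *with respect to the reference time*. In the protocol of Freris, Borkar and Kumar [1], the skew of each clock is the exponential of an Ornstein–Uhlenbeck process. Each node must know its own parameters, which are fitted to an Allan variance measured against the reference. However, the reference is itself a physical clock. In a network of similar motes, or in a laboratory holding the best clocks available, there is nothing better against which to calibrate. It is therefore not clear that the model is observable at all.

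The usual treatment linearizes the problem, so that a comparison measures the difference of two errors. Two clocks then reveal only the sum of their variances, and a third is needed to apportion it [3].

Our starting point is the time translation of [1], which expresses one clock against another as a *composition* of random maps. Composition is not commutative, so the two clocks leave different traces in the data. We show that these traces can determine both clocks completely.

### A. Problem setup

We consider independent clocks, none of which is assumed to show the reference time. A class of clocks is *identifiable* from a given kind of data if two systems in the class with the same long-run statistics have the same law, clock by clock. The unit of time cannot be observed, so we fix it by normalizing a mean rate.

Two kinds of data are studied, corresponding to two notions of synchronization distinguished in [1]. The first is the display of one clock as a function of the display of another. The second is only the ordering of events, here the ticks of two clocks.

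### B. Main Results

We first show that time-stamps with unknown i.i.d. delays determine the law of the relative displays (Theorem 2).

We then prove that this law identifies both members of a pair of *lognormal* clocks, whose log-skews are Gaussian with nonincreasing, polynomially decaying covariances (Theorem 3). In particular, all four parameters of two stationary clocks of [1] are determined by one-way traffic on a single link.

For two *renewal* clocks with densities and finite variances, we prove that the order of the ticks determines both interval laws (Theorem 6). No time interval is measured and neither law is known in advance. We also explain why the two-clock problem appears unsolvable in practice: deciding which clock is the better one can take exponentially many ticks (Proposition 9).

Finally, we drop these models and assume only that skews are continuous and bounded away from zero and infinity. Two clocks then do not suffice (Proposition 1), but three determine all three laws (Theorem 10).

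These are identifiability results. We claim no rates of estimation.

## II. Related Literature

Freris, Graham and Kumar [2] characterized what time-stamps reveal about affine clocks under unknown constant delays: skews can be determined, but offsets cannot. We ask the corresponding question for the laws of stochastic clocks.

The three-cornered hat of Gray and Allan [3] and its covariance form [4] recover second-order statistics from three clocks in the additive approximation. Kotlarski's lemma [5] recovers, up to a common shift, the laws of three independent real variables with nonvanishing characteristic functions from their differences. Theorem 10 is an analogue in which addition is replaced by composition of increasing functions. Its proof conditions on extreme observations, an idea known in econometrics as identification at infinity [6].

For ticking clocks, Nurgalieva, Silva and Renner [7] reconstruct the waiting-time distribution of a clock using a Poisson reference. Domínguez, Chubb and Woods [8], [9] estimate the precision of a clock, meaning its squared mean interval divided by the variance, without an ideal reference. Theorem 6 determines both full distributions from one pair of unknown clocks. We are not aware of an earlier result of this kind.

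Deformations of rough Gaussian processes can be recovered from quadratic variations [10]. This offers another route to the Ornstein–Uhlenbeck case of Theorem 3. Our proof makes no roughness assumption.

The proof of Theorem 6 adapts the Cauchy-transform method developed by Wermer [11] and by Harvey and Lawson [12] for curves with vanishing moments. The closest probabilistic result we know is Kwaśnicki's theorem [13] that a random walk is determined by its trace on the positive half-line. There, positions are observed on a known scale. Here, no scale is available.

## III. Stochastic Clock Model

**Definition 1 (Continuous clocks).** The *skew* $a_i(t)$, $t\in\mathbb R$, of clock $i$ is a positive stationary process with continuous paths and $\mathbb E[a_i(t)]=1$. Its *display* is
$$\tau_i(t):=\int_0^t a_i(s)\,ds .$$
The skews of different clocks are independent and jointly ergodic. A clock has *bounded drift* if $1/\Lambda\le a_i\le\Lambda$ for some constant $\Lambda$.

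Joint ergodicity holds if each skew is mixing. The normalization loses nothing, since ratios of mean rates are observable.

**Definition 2 (Lognormal clocks).** A continuous clock is *lognormal* if
$$a_i(t)=e^{X_i(t)-K_i(0)/2},$$
where $X_i$ is a centered stationary Gaussian process whose covariance $K_i$ is nonincreasing on $[0,\infty)$ and is $O(t^{-\beta})$ for some $\beta>0$.

The stationary regime of the model of [1] is the case $K_i(t)=\frac{\epsilon_i^2}{2\alpha_i}e^{-\alpha_i|t|}$. Definition 2 also allows finite sums of Ornstein–Uhlenbeck processes, smooth skews, long memory and the perfect clock $K_i\equiv0$.

**Definition 3 (Renewal clocks).** A *renewal clock* ticks at the points of a stationary renewal process whose interval law has a density on $(0,\infty)$ and finite variance.

### A. Time translation

For continuous clocks, the display of clock $j$ at the moment when clock 1 shows $u$ is
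$$h_j(u):=\tau_j(\tau_1^{-1}(u)).$$
Its derivative is the relative skew $a_j/a_1$, evaluated at $\tau_1^{-1}(u)$.

Define $\mathbb P_1$ by $d\mathbb P_1=a_1(0)\,d\mathbb P$. Under $\mathbb P_1$ the clocks remain independent, and every clock other than clock 1 keeps its law. By the time-change theorem for flows [14], advancing all clocks until display 1 has increased by $u$ defines an ergodic flow that preserves $\mathbb P_1$. We call the law of $(h_j(u))_{j\ne1,\,u\ge0}$ under $\mathbb P_1$ the *relative law*. It describes the long-run statistics of the increments of the relative displays.

**Proposition 1 (Two clocks do not suffice in general).** *Every pair of bounded-drift clocks has the same relative law as a pair of bounded-drift clocks in which clock 1 is perfect.*

*Proof.* Under $\mathbb P_1$, the process $h_2'$ is stationary, ergodic and bounded away from zero and infinity. Its mean is $\mathbb E[a_2(0)]=1$. Take it as the skew of the second clock, and let the first clock have skew 1. ∎

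## IV. Measurement model

For continuous clocks we use the following packet exchange.

**Assumption 1 (Time-stamps).** Node 1 broadcasts a packet whenever its display reaches a point $s_k$ of a homogeneous Poisson process. Node $j$ records $s_k$ and the receive stamp
$$r_{jk}=b_j+\tau_j\big(\tau_1^{-1}(s_k)+d_{jk}\big).$$
The offsets $b_j$ are unknown. The delay vectors $(d_{jk})_j$ are nonnegative and i.i.d. in $k$, with unknown law. Delays, schedule and clocks are independent.

**Theorem 2 (Measurement of the relative law).** *Under Assumption 1, one infinite record of time-stamps determines the relative law almost surely.*

*Proof.* Let $d_j^*$ be the essential infimum of $d_{jk}$. Replacing $a_j(t)$ by $a_j(t+d_j^*)$ leaves the joint law of the skews unchanged. After changing the offsets, we may therefore assume $d_j^*=0$.

Fix $0=u_0<u_1<\dots<u_l$ and an integer $N$. Call $u$ *admissible* if each interval $[u+u_i,\,u+u_i+1/N]$ contains at least $N$ send stamps. Let $r_j^i(u)$ be the smallest receive stamp at node $j$ among the packets in the $i$-th interval. For a bounded continuous function $\varphi$, average
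$$\varphi\big((r_j^i(u)-r_j^0(u))_{i,j}\big)$$
over the admissible $u\in[0,U]$.

The Poisson process marked with the delays is mixing, so its product with the flow of Section III-A is ergodic. As $U\to\infty$, the average converges almost surely to its $\mathbb P_1$-expectation at $u=0$, conditioned on $0$ being admissible. This holds under $\mathbb P$ as well, since the two measures are equivalent.

The conditioning event is independent of the clocks and delays. As $N\to\infty$, the smallest of $N$ delays tends to zero in probability, so $r_j^i(0)-b_j\to h_j(u_i)$ in probability. The iterated limit is therefore $\mathbb E_1[\varphi((h_j(u_i))_{i,j})]$. ∎

*Remark 1 (Offsets).* The time shift used in the proof is the ambiguity found in [2]. It prevents the determination of offsets and one-way delays, but does not affect the laws of the skews.

For two independent renewal clocks, the data are the *order sequence*: the word in the symbols 1 and 2 that lists which clock produced each tick. It is obtained, for example, if node 1 sends a packet at each tick and node 2 stamps it with its integer counter. A constant unknown delay has no effect, by stationarity. Renewal processes with densities are mixing, so every finite word has a deterministic limiting frequency.

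## V. Pairwise identification of lognormal clocks

In the additive approximation, a link reveals only $K:=K_1+K_2$. The exact model behaves differently.

**Theorem 3 (Two lognormal clocks).** *If two pairs of lognormal clocks have the same relative law, then their covariances satisfy $K_1=\tilde K_1$ and $K_2=\tilde K_2$.*

The proof uses the differentials $d\tau_1^{\,p}\,d\tau_2^{\,1-p}=a_1^pa_2^{1-p}\,dt$, which can be computed without knowing $t$. For real $p,q$ and $\lambda>0$, put $w_p:=\mathbb E_1[h_2'(0)^{1-p}]$ and
$$I_\lambda(p,q):=\frac1{w_pw_q}\,\mathbb E_1\Big[h_2'(0)^{1-p}\int_0^\infty e^{-\lambda u}h_2'(u)^{1-q}\,du\Big].$$
This quantity is determined by the relative law. Also put
$$M_t(p,q):=\exp\big(pqK(t)+(1-p-q)K_2(t)\big).$$

**Lemma 4 (An observable integral over reference time).** *Choose an irrational $\beta\in(0,1)$ with $K(t)=O(t^{-\beta})$, and an integer $m>1/\beta$. Then, for all real $p,q$,*
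$$\lim_{\lambda\downarrow0}\partial_p^m\partial_q^mI_\lambda(p,q)=\int_0^\infty\partial_p^m\partial_q^mM_t(p,q)\,dt .$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 3.* Choose $\beta$ and $m$ that serve both pairs. Let $e_m(y):=\sum_{d\ge m}y^d/d!$, so that $|e_m(y)|\le|y|^me^{|y|}$. Since $0\le K_2\le K$ and $K^m$ is integrable, and likewise for the second pair, the function
$$\Delta(z,w):=\int_0^\infty\big[e_m(zK+wK_2)-e_m(z\tilde K+w\tilde K_2)\big]\,dt$$
is entire. Let $D(p,q):=\Delta(pq,\,1-p-q)$.

The terms omitted from the exponential series have degree less than $m$ in $p$. Lemma 4 therefore gives $\partial_p^m\partial_q^mD=0$ for real arguments, and hence for complex ones. Thus the Taylor series of $D$ contains $p^jq^l$ only if $j<m$ or $l<m$. By symmetry,
$$D(p,q)=\sum_{j<m}\big[p^jA_j(q)+q^jA_j(p)\big]+\text{a polynomial},$$
where $A_j(q):=\partial_p^jD(0,q)/j!$.

The contribution of the first pair to $j!A_j(q)$ is
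$$\int_0^\infty(qK-K_2)^j\,e_{m-j}\big((1-q)K_2\big)\,dt,$$
whose integrand is at most $CK^me^{C|q|}$ in modulus. The second pair is treated in the same way. Consequently
$$|D(p,q)|\le Ce^{C(|p|+|q|)} .$$

Fix a real $w$. Given $z\in\mathbb C$, let $p,q$ be the roots of $y^2-(1-w)y+z$. Their moduli are at most $|1-w|+\sqrt{|z|}$, so $|\Delta(z,w)|\le C_we^{C\sqrt{|z|}}$. By Cauchy's estimates, a bound of the same form holds for
$$\partial_z^m\Delta(z,w)=\int_0^\infty\big[K^me^{zK+wK_2}-\tilde K^me^{z\tilde K+w\tilde K_2}\big]\,dt. \tag{1}$$
This function is bounded on $\operatorname{Re}z\le0$. Its order is less than one, so by the Phragmén–Lindelöf principle it is also bounded on $\operatorname{Re}z\ge0$. It is therefore constant, and letting $z\to-\infty$ shows that it is zero.

Expression (1) is a difference of Laplace transforms of finite, compactly supported measures. Hence the images of Lebesgue measure under $t\mapsto(K,K_2)$ and $t\mapsto(\tilde K,\tilde K_2)$ agree on the set where the first coordinate is positive. In particular, for $i=1,2$ and every $y>0$,
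$$|\{t>0:K_i(t)>y\}|=|\{t>0:\tilde K_i(t)>y\}| .$$
Both functions are continuous, nonnegative and nonincreasing, so they are equal. ∎

**Corollary 5 (System identification on one link).** *For two stationary clocks of [1] with $\alpha_i,\epsilon_i>0$, an infinite record of one-way time-stamps under Assumption 1 determines $\alpha_1,\epsilon_1,\alpha_2,\epsilon_2$ almost surely.*

*Proof.* Combine Theorems 2 and 3. ∎

*Remark 2 (What linearization loses).* To first order in the covariances, $M_t=1+pqK+(1-p-q)K_2$, and the mixed derivative removes the last term. The information that separates the clocks is of higher order. It is therefore very weak for good oscillators.

## VI. Pairwise identification from the ordering of ticks

Consider two independent renewal clocks with interval laws $F$ and $G$. Choose the unit of time so that $G$ has mean 1. Let $S_m$ be the sum of $m$ intervals of clock 1, and let $N(t)$ be the number of ticks of clock 2 in $(0,t]$. Then
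$$\pi(m,n):=\mathbb P\big(N(S_m)=n\big)$$
is the long-run frequency with which $m$ consecutive intervals of clock 1 contain exactly $n$ ticks of clock 2. It can be read from the order sequence.

**Theorem 6 (Two renewal clocks).** *The numbers $\pi(m,n)$ determine $F$ and $G$ among all laws with densities and finite variances. Thus the order sequence determines both interval laws, up to the common unit of time.*

We first restate the problem in terms of moments. Put
$$f(\xi):=\int e^{i\xi t}\,F(dt),\qquad g(\xi):=\int e^{-i\xi t}\,G(dt),\qquad \rho(\xi):=\Big(\frac{1-g(\xi)}{i\xi}\Big)^2,$$
with $\rho(0)=1$. On the real line, $\rho$ is integrable, continuously differentiable and nowhere zero.

**Lemma 7 (Tick counts as moments).** *The mean of $F$ is $\mu=\sum_nn\,\pi(1,n)$. For $m,n\ge0$,*
$$\pi(m,n+1)=\frac1{2\pi}\int_{\mathbb R}f(\xi)^mg(\xi)^n\rho(\xi)\,d\xi. \tag{2}$$

*Proof.* The first claim follows from $\mathbb E[N(t)]=t$. Let $\bar G(t):=G((t,\infty))\mathbf 1_{t>0}$, which is the density of the first tick after 0. Then
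$$\mathbb P(N(t)=n+1)=(\bar G*G^{*n}*\bar G)(t).$$
This continuous function has the integrable Fourier transform $g^n\rho$. Invert the transform, put $t=S_m$ and take expectations. ∎

The data are thus the moments of a measure on the curve $\xi\mapsto(f(\xi),g(\xi))$ in $\mathbb C^2$. Appendix B proves Theorem 6 by showing that two such curves with equal moments must be related by the substitution $1/\xi\mapsto1/\xi+c$. A nonzero $c$ would force an interval law to have an atom at zero.

**Corollary 8 (Poisson clocks).** *The order sequence of two independent renewal clocks has the word frequencies of an i.i.d. sequence if and only if both clocks are Poisson.*

*Proof.* Poisson pairs produce every nondegenerate i.i.d. binary law. Apply Theorem 6. ∎

### A. Length of the record

The substitution above corresponds to moving noise from one clock to the other. The atom that it creates can be exponentially small. Call the variance divided by the squared mean the *relative variance* of an interval law.

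**Proposition 9 (Exponential cost).** *For every $c\in(0,1/4]$ there are renewal clocks $F$ and $G$, with relative variances at least $c$ and at most $c^2$ respectively, with the following property. The laws of $n$ consecutive symbols of the order sequence under $(F,G)$ and under $(G,F)$ are within total variation distance $n\,e^{1-1/c}$.*

*Proof.* Let $G$ be uniform on $[1-c,1+c]$. Take four independent processes: renewal sequences $(A_k)$ and $(B_k)$ with interval law $G$, and Poisson sequences $(U_k)$ and $(V_k)$ with mean spacing $c$ and $U_0=V_0=0$. With $N_U,N_V$ the counting functions of the latter two, put
$$\sigma(t):=U_{N_V(t)+1},\qquad \sigma'(t):=V_{N_U(t)} .$$
Almost surely,
$$\sigma(A_k)<B_l\iff N_U(B_l)>N_V(A_k)\iff A_k<\sigma'(B_l).$$
So the pairs $(\sigma(A),B)$ and $(A,\sigma'(B))$ have the same order sequence. Each pair has independent members.

Both $\sigma-U_1$ and $\sigma'$ are compound Poisson processes with rate $1/c$ and exponential jumps of mean $c$. Hence $\sigma(A)$ and $\sigma'(B)$ have i.i.d. intervals with a common law. It has mean 1, variance $v=2c+c^2/3$, and an atom at zero of mass $\eta\le e^{1-1/c}\le c/5$. Let $F$ be this law conditioned on being positive. It has a density, and its relative variance is $v-\eta(1+v)\ge c$.

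Deleting repeated ticks gives pairs with laws $(F,G)$ and $(G,F)$. Their starting points do not affect word frequencies, because a renewal process with a density couples exactly with its stationary version [15, Ch. VII]. Each deletion removes a fraction $\eta/2$ of all symbols, so it changes the law of $n$-symbol words by at most $n\eta/2$. ∎

## VII. Network identification without a clock model

By Proposition 1, two clocks cannot suffice for arbitrary bounded-drift skews. One more clock removes the ambiguity.

**Theorem 10 (Three clocks).** *Suppose that three continuous clocks have bounded drift. Then any three continuous clocks with the same relative law have the same skew laws, clock by clock.*

*Proof.* The competing clocks also have bounded drift. Indeed, $\tilde a_j(0)/\tilde a_1(0)=\tilde h_j'(0)$ lies in $[\Lambda^{-2},\Lambda^2]$. Averaging the corresponding inequalities over either of the two independent skews places the other in the same interval. It therefore suffices to recover the laws from the relative law by a procedure valid for all bounded-drift triples.

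Work under $\mathbb P_1$ in $C[0,\infty)$, with a metric for locally uniform convergence. Let $\mathcal A_0$ and $\mathcal B_0$ be the supports of $\tau_1^{-1}$ and $\tau_2$. They are compact and consist of strictly increasing functions. Composition is continuous, so by independence the support of $h_2$ is
$$\mathcal H_0=\{\tau\circ T:\ T\in\mathcal A_0,\ \tau\in\mathcal B_0\}.$$
Enumerate the positive rationals as $u_1,u_2,\dots$, and let $\mathcal H_k$ be the set of maximizers of $h(u_k)$ over $\mathcal H_{k-1}$. These nested compact sets intersect in a single function $h^*$, which is determined by the relative law.

We claim that the pairs $(T,\tau)$ with $\tau\circ T\in\mathcal H_k$ form a product $\mathcal A_k\times\mathcal B_k$ of compact sets, and that $T(u_k)$ is constant on $\mathcal A_k$. Given the product structure for $k-1$, put
$$t_k:=\max_{T\in\mathcal A_{k-1}}T(u_k),\qquad y_k:=\max_{\tau\in\mathcal B_{k-1}}\tau(t_k).$$
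Then $\tau(T(u_k))\le\tau(t_k)\le y_k$. By strict monotonicity, equality holds exactly when $T(u_k)=t_k$ and $\tau(t_k)=y_k$. This proves the claim.

It follows that every factorization $h^*=\tau\circ T$ within the supports has the same inner factor $T^*$. By compactness, $\tau\circ T\to h^*$ forces $T\to T^*$.

Now condition on $h_2$ lying within distance $\delta$ of $h^*$. This event has positive probability and is independent of $\tau_3$. As $\delta\to0$, the conditional law of $h_3$ therefore converges to the law of $\tau_3\circ T^*$. The mean function of this limit is $T^*$, since $\mathbb E[\tau_3(t)]=t$. Composing with the inverse of the mean function recovers the law of $\tau_3$.

The same argument recovers clock 2. Finally, the relative law seen from node 2 is obtained by weighting with $h_2'(0)$ and passing to $(h_2^{-1},\,h_3\circ h_2^{-1})$. Applying the argument to that law recovers clock 1. ∎

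*Remark 3 (Comparison with the covariance method).* Given clock 1, the variables $h_j(u_j)$ for distinct $j$ are independent, with means $\tau_1^{-1}(u_j)$. Multiplying them, in the manner of [4], gives the $k$-th moments of $\tau_1^{-1}$ under $\mathbb P_1$ from $k+1$ clocks. Theorem 10 obtains the whole law from three.

## VIII. Conclusion

The laws of independent stationary clocks can be observable even when no node knows the reference time. Two clocks suffice in the lognormal and renewal classes defined above, and in the latter the ordering of ticks is enough. For arbitrary continuous bounded-drift skews, three clocks are necessary and sufficient. We leave open whether monotonicity can be removed from Theorem 3, whether bounded drift can be weakened to moment conditions in Theorem 10, and what the optimal rates of estimation are.

## Appendix A: Proof of Lemma 4

Let $W_p(t):=a_1(t)^pa_2(t)^{1-p}/w_p$. This is the exponential of $pX_1(t)+(1-p)X_2(t)$, normalized to have mean 1. The substitution $u=\tau_1(t)$ gives
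$$I_\lambda(p,q)=\int_0^\infty\mathbb E\big[W_p(0)W_q(t)e^{-\lambda\tau_1(t)}\big]\,dt .$$
The weight $W_p(0)W_q(t)$ has mean $M_t(p,q)$. By the Cameron–Martin formula, it shifts $X_1(s)$ by $pK_1(s)+qK_1(t-s)$. Hence
$$I_\lambda=\int_0^\infty M_t\,\mathbb E[e^{-\lambda Z_t}]\,dt,\qquad Z_t:=\int_0^ta_1(s)\,e^{pK_1(s)+qK_1(t-s)}\,ds. \tag{A-1}$$

We use three estimates, each uniform for $(p,q)$ in a compact subset of $\mathbb R^2$ and $\lambda\le1$.

First, the exponent of $M_t$ is affine in each variable, with coefficients $O(K(t))$. Therefore
$$|\partial_p^j\partial_q^lM_t|\le C(1+t)^{-\beta\max(j,l)}. \tag{A-2}$$

Second, for every finite $r\ge1$, Minkowski's inequality gives
$$\|\partial_p^j\partial_q^lZ_t\|_r\le C\int_0^t(1+s)^{-\beta j}(1+t-s)^{-\beta l}\,ds\le C(1+t)^{1-\nu(j,l)}, \tag{A-3}$$
where
$$\nu(j,l):=\min\{\beta(j+l),\ 1+\beta\min(j,l)\}.$$
The last inequality follows by splitting the integral at $t/2$. No logarithms occur because $\beta$ is irrational.

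Third, $Z_t\ge\tau_1(t)/C$, and Jensen's inequality gives $\mathbb E[\tau_1(t)^{-N}]\le t^{-N}\mathbb E[a_1(0)^{-N}]$. Thus, for every $N$,
$$\|e^{-\lambda Z_t}\|_2\le C_N(1+\lambda t)^{-N}. \tag{A-4}$$

For fixed $\lambda$, these estimates justify differentiation under the integral in (A-1). The derivative $\partial_p^m\partial_q^m$ of the integrand is a finite linear combination of terms
$$\partial_p^{j_0}\partial_q^{l_0}M_t\cdot\mathbb E\Big[e^{-\lambda Z_t}\prod_{k=1}^n\lambda\,\partial_p^{j_k}\partial_q^{l_k}Z_t\Big],$$
where $\sum_{k\ge0}j_k=\sum_{k\ge0}l_k=m$ and $(j_k,l_k)\ne(0,0)$ for $k\ge1$. By Hölder's inequality and (A-2)–(A-4), such a term is bounded by
$$C\Big(\frac{\lambda(1+t)}{1+\lambda t}\Big)^n(1+t)^{-\omega},\qquad \omega:=\beta\max(j_0,l_0)+\sum_{k=1}^n\nu(j_k,l_k).$$

We claim that $\omega>1$. If $\nu(j_k,l_k)=\beta(j_k+l_k)$ for all $k\ge1$, then $\omega\ge\beta m>1$. Otherwise some factor contributes $1+\beta\min(j_k,l_k)$. If this minimum is positive, we are done. If it is zero, then all $m$ derivatives in one of the variables fall on other factors, which contribute a further positive amount.

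The fraction in the bound is at most 1 and tends to zero as $\lambda\downarrow0$. By dominated convergence, the integral of every term with $n\ge1$ tends to zero. The term with $n=0$ gives the stated limit. ∎

## Appendix B: Proof of Theorem 6

We use two classical facts.

- **Plemelj's formula** [16, Ch. 2]. The Cauchy integral $\frac1{2\pi i}\int\varphi(x)\,dx/(x-z)$ of a Hölder density over a smooth arc extends continuously to the arc from each side, away from the endpoints. Its left boundary value minus its right boundary value is $\varphi$.
- **Boundary values** [17, Ch. 10]. A bounded holomorphic function on a Jordan domain with rectifiable boundary has nontangential boundary values almost everywhere. Their Cauchy integral equals the function inside the domain and vanishes outside its closure. If they vanish on a set of positive length, the function is zero.

Say that a sequence has *order* $r$ if it equals $\sum_{j=1}^rc_jy_j^n$ for $n\ge0$, with distinct $y_j$ and nonzero $c_j$. We call the $y_j$ its *bases*. They are unique, and the zero sequence has order 0.

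**Lemma 11 (Continuation of the bases).** *Let $\Omega$ be a Jordan domain with rectifiable boundary. Let $R_0,R_1,\dots$ be holomorphic in $\Omega$ and continuous on $\bar\Omega$, with $\sup_n|R_n(z)|<\infty$ for each $z\in\Omega$. Suppose that $(R_n)$ has order at most 2 at every point of some boundary arc.*

*Then there are $r\in\{0,1,2\}$ and a holomorphic function $Y$ on $\Omega$, with $|Y|\le r$, such that the following holds. At almost every boundary point where the order is at most 2, the order equals $r$, and $Y$ tends to the sum of the bases. If $r\le1$, the order is at most $r$ throughout $\bar\Omega$.*

*Proof.* Let $H:=R_0R_2-R_1^2$. For a sequence $c_1y_1^n+c_2y_2^n$, this equals $c_1c_2(y_1-y_2)^2$.

Suppose first that $H\not\equiv0$. All $3\times3$ minors of the Hankel matrix $(R_{j+l})$ vanish on the arc, and hence in $\Omega$. Wherever $H\ne0$, the sequence therefore satisfies a recurrence
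$$R_{n+2}=(y_1+y_2)R_{n+1}-y_1y_2R_n,\qquad y_1+y_2=Y:=\frac{R_0R_3-R_1R_2}{H}.$$
The sequence $R_{n+1}-y_2R_n=(R_1-y_2R_0)y_1^n$ is bounded, and it is nonzero because $H\ne0$. So $|y_1|\le1$, and similarly $|y_2|\le1$. Thus $|Y|\le2$, and the singularities of $Y$ are removable. Since $H\ne0$ almost everywhere on the boundary, the claim holds with $r=2$.

If $H\equiv0$, the order on the arc is at most 1. If also $R_0\equiv0$, then all $R_n$ vanish on the arc and hence everywhere, and we take $r=0$ and $Y=0$.

Otherwise, $R_0R_{n+1}=R_1R_n$ holds on the arc and hence on $\bar\Omega$. Then $R_n=R_0Y^n$ with $Y:=R_1/R_0$, and boundedness in $n$ gives $|Y|\le1$. In particular, $|R_n|\le|R_0|$ on $\bar\Omega$, so the order is at most 1 everywhere. Since $R_0\ne0$ almost everywhere on the boundary, the claim holds with $r=1$. ∎

Now let $(F,G)$ and $(\tilde F,\tilde G)$ give the same numbers $\pi(m,n)$. By Lemma 7, $F$ and $\tilde F$ have the same mean $\mu$. Tildes denote the objects built from the second pair.

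**Step 1: Cauchy transforms.** Put $x(\xi):=(f(\xi)-1)/(i\mu)$, so that $x(0)=0$ and $x'(0)=1$. The set $x(\mathbb R)$ lies in the closed disc with center $i/\mu$ and radius $1/\mu$. Define
$$R_n(z):=\frac1{2\pi i}\int_{\mathbb R}\Big[\frac{g^n\rho}{x(\xi)-z}-\frac{\tilde g^n\tilde\rho}{\tilde x(\xi)-z}\Big]\,d\xi .$$
Off the closures of the two curves, these functions are holomorphic, and at each point they are bounded uniformly in $n$. Expanding in powers of $1/z$ and using (2) shows that they vanish outside the disc. In particular, they vanish for $\operatorname{Im}z<0$.

Choose $\eta>0$ so that $|x'-1|\le1/10$ on the half-disc $\{|\xi|\le\eta,\ \operatorname{Im}\xi\ge0\}$. Then $x$ is injective there. Since $F$ has a density, $|x(\xi)|$ is bounded below for real $|\xi|\ge\eta$.

Consequently, a sufficiently small square $U$ centered at 0 meets the closure of $x(\mathbb R)$ in a single $C^2$ arc $\Gamma$. This arc is a graph over the real axis, passes through 0 and has slope at most $1/9$ in absolute value. The part of $U$ above $\Gamma$ lies in the image of the half-disc. On it, $x$ has a holomorphic inverse $\xi(z)$ with $\operatorname{Im}\xi(z)>0$, which is continuously differentiable up to $\Gamma$. Take $U$ small enough for both pairs.

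The two arcs divide $U$ into the region $\Omega_-$ below both, the region $\Omega_+$ above both, and at most countably many *lenses* between them. These are Jordan domains whose boundaries have finite total length. On $\Omega_-$, every $R_n$ vanishes.

By Plemelj's formula, $R_n$ extends continuously to the closure of each region. Put $\kappa:=\rho/x'$, which is nonzero along $\Gamma$. Crossing $\Gamma$ upward adds $\kappa g^n$ to $R_n$, and crossing $\tilde\Gamma$ upward adds $-\tilde\kappa\tilde g^n$. At common points of the arcs, both terms are added.

**Step 2: The transforms vanish above both arcs.** On the lower arc of a lens, $(R_n)$ has order 1. Lemma 11 therefore applies to each lens with $r=1$, and the order is at most 1 on its upper arc. It follows that the order is at most 2 along the lower boundary of $\Omega_+$. So Lemma 11 also applies to $\Omega_+$, with some value $r_+$.

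On each region, use its own $r$ and $Y$ to define
$$\Phi(z):=Y(z)-r\,(1-iz).$$
This function is holomorphic in each region, uniformly bounded, and zero on $\Omega_-$. At almost every point $x$ of the arcs, its boundary value from either side is the sum of $y-(1-ix)$ over the bases $y$ on that side.

Crossing the arcs can add or remove only the bases $g$ and $\tilde g$. Finite variances give $g=1-i\xi+O(\xi^2)$ and $x=\xi+O(\xi^2)$, and likewise for the second pair. Hence the jump $J$ of $\Phi$ satisfies
$$|J(x)|\le C|x|^2\quad\text{almost everywhere}. \tag{B-1}$$

Summing Cauchy's formula over all the regions gives, for $z\in\Omega_\pm$,
$$\Phi(z)=\frac1{2\pi i}\int_{\Gamma\cup\tilde\Gamma}\frac{J(x)\,dx}{x-z}+\Phi_0(z),$$
where $\Phi_0$ is an integral over $\partial U$ and is holomorphic near 0.

Take $z=\pm i\varepsilon$, so that $z\in\Omega_\pm$ and $|x-z|\ge0.9|x|$ on the arcs. Expand
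$$\frac1{x-z}=\frac1x+\frac z{x^2}+\frac z{x^2}\cdot\frac z{x-z}.$$
The last factor is bounded and tends to zero for $x\ne0$. By (B-1) and dominated convergence,
$$\Phi(\pm i\varepsilon)=A\pm i\varepsilon B+o(\varepsilon),$$
with the same constants $A,B$ for both signs. Since $\Phi(-i\varepsilon)=0$, both constants vanish. On the other hand,
$$|\Phi(i\varepsilon)|=|Y(i\varepsilon)-r_+(1+\varepsilon)|\ge r_+\varepsilon .$$
Hence $r_+=0$, and every $R_n$ vanishes on $\Omega_+$.

**Step 3: The parametrizations differ by a Möbius map.** Let $u(z):=1/\xi(z)$, so that $u'=-1/(\xi^2x'(\xi))$.

Suppose first that there is a lens. After exchanging the pairs if necessary, its lower arc lies on $\Gamma$. On that arc $R_n=\kappa g^n$, which gives
$$\xi(z)^2\,x'(\xi(z))\,R_0(z)^3+\big(R_0(z)-R_1(z)\big)^2=0. \tag{B-2}$$
The left side is holomorphic in the lens and continuous on its closure, so (B-2) holds throughout.

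By Step 2, $R_n=\tilde\kappa\tilde g^n$ on the upper arc. Parametrize the interior of that arc by $z=\tilde x(\theta)$, where $\theta\ne0$ is real. Then (B-2) becomes
$$\frac d{d\theta}\,u(\tilde x(\theta))=-\frac1{\theta^2}.$$
Thus $u(\tilde x(\theta))=1/\theta+c$ on an interval, and $\operatorname{Im}c<0$ because $\operatorname{Im}\xi>0$ there. Equivalently,
$$\tilde f(\theta)=f\Big(\frac{\theta}{1+c\theta}\Big). \tag{B-3}$$

If there is no lens, then $\Gamma=\tilde\Gamma$, and Step 2 gives $\kappa g^n=\tilde\kappa\tilde g^n$ whenever $x(\xi)=\tilde x(\theta)$ on this arc. So
$$g(\xi)=\tilde g(\theta),\qquad \xi^2x'(\xi)=\theta^2\tilde x'(\theta). \tag{B-4}$$
Integrating as before gives (B-3) for small $\theta>0$, now with $c$ real.

**Step 4: The Möbius map is the identity.** In both cases $\operatorname{Im}c\le0$, so $\theta\mapsto\theta/(1+c\theta)$ maps the upper half-plane into itself. By boundary uniqueness, (B-3) holds on the whole upper half-plane.

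Put $k(v):=f(1/v)$ and $\tilde k(v):=\tilde f(1/v)$ for $\operatorname{Im}v<0$. Then $\tilde k(v)=k(v+c)$. Both functions satisfy $k(-\bar v)=\overline{k(v)}$, so also $\tilde k(v)=k(v-\bar c)$. Hence $k$ has period $2\operatorname{Re}c$ on a lower half-plane. But $|k|<1$, while $k(v)\to1$ as $|v|\to\infty$. Therefore $\operatorname{Re}c=0$.

Write $c=-ic_0$ with $c_0\ge0$. Putting $\theta=is$ in (B-3) gives
$$\int e^{-st}\,\tilde F(dt)=\int e^{-st/(1+c_0s)}\,F(dt),\qquad s>0 .$$
As $s\to\infty$, the left side tends to zero. If $c_0>0$, the right side has a positive limit. So $c=0$ and $\tilde F=F$.

In particular there is no lens, and (B-4) gives $g=\tilde g$ on an interval. Both functions are holomorphic in the lower half-plane and continuous up to the real axis, so they coincide. Thus $\tilde G=G$. ∎
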